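\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{prop}[Th]{Proposition}
\newcommand{\g}{\gamma}
\newcommand{\kb}{k^*}
\newcommand{\Dm}{\Delta_m}
\newcommand{\HH}{\mathcal H}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\pr}{\noindent\textbf{Proof:}~}
\newcommand{\prof}[1]{\medskip\noindent\textbf{Proof of #1:}~}
\newcommand{\prend}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textbf{IS PAGE'S SEQUENTIAL PROCEDURE FASTER THAN THE ORDINARY CUSUM?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We compare the delay times of Page's and the ordinary cumulative sum (CUSUM) procedure when both have the same false alarm probability. With the usual boundary functions Page's procedure stops \emph{later}, with probability tending to one, for every change time of smaller order than the training sample. We then ask whether another boundary makes its limiting delay stochastically smaller at every change time. Such a boundary must reproduce the whole distribution of the false alarm time of the ordinary CUSUM. For small levels no boundary works; against the linear boundary this holds for all levels up to $0.157$. The answer changes if the reference mean in Page's detector is updated. Then, at every level, exactly one boundary works, and it lowers the quantiles as well as the dispersion of the delay.

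\vspace{2mm}
\noindent{\em Abbreviated Title:} Is Page's CUSUM faster?
\end{abstract}

\section{Introduction}\label{sec1}

Of two monitoring procedures with the same risk of a false alarm, one prefers the procedure that reacts sooner. In the framework of Chu et al.\ (1996) the two standard candidates are the ordinary CUSUM of Horv\'ath et al.\ (2004) and the detector of Page (1954), in the form given by Fremdt (2015). Page's detector discards an initial downward excursion of the cumulative sum. It is therefore larger, and it needs a larger critical value.

Aue and Horv\'ath (2004) proved that the stopping time of the ordinary CUSUM is asymptotically normal for very early changes. Fremdt (2014) treated both detectors for change times of order $m^\beta$, $\beta<1$, where $m$ is the size of the training sample. For the later of these changes he found a limit law for Page's procedure that is stochastically smaller than the normal law, and concluded that Page's procedure is superior. Aue et al.\ (2015) carried the limit theorems over to ARMA series. Kirch and Stoehr (2022) reached linear and superlinear change times for ordinary detectors with growing thresholds. Boniece et al.\ (2025) obtained limiting delays at linear change times for ordinary and Page-type detectors built on $U$-statistics, and observed that the latter are stochastically smaller if both use the same threshold.

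These comparisons do not account for the difference of the critical values. Fremdt (2014) notes its effect for early changes, but it also enters the centering sequences for later ones. We therefore ask: \emph{at a given level, is there a boundary function for which Page's delay is stochastically smaller than that of the ordinary CUSUM, whenever the change occurs?}

We first show that the usual boundary fails throughout the range considered by Fremdt (2014). Next, a successful boundary must give the two false alarm times the same distribution, and for small levels even this is not enough. Finally, the question has a positive answer, with a unique boundary, for the variant of Page's detector due to G\"osmann et al.\ (2021). To our knowledge this is the first stochastic ordering of the delays of two of these procedures that holds at equal level and at all change times. It is of a different kind from the optimality theorem of Moustakides (1986), which concerns the worst-case mean delay of a likelihood ratio CUSUM.

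Prescribing the distribution of the false alarm time is not a new idea; see Margavio et al.\ (1995) and Anatolyev and Kosenok (2018). For the Wiener process it is the inverse first-passage problem. We borrow the discretization of Anulova (1980), and uniqueness in that problem is known from Ekstr\"om and Janson (2016) and, for the reflected process, Klump and Kolb (2023), who also work with stochastic orders. Our positive result rests on a theorem of Lewis and Thompson (1981) on the dispersive order.

Section \ref{sec2} contains the model and the results. Section \ref{sec3} relates them to published simulations. All proofs are in the appendix.

\section{Comparison of the stopping times}\label{sec2}

Consider the location model
\[
X_i=\mu+\varepsilon_i+\Dm I_{\{i\ge m+\kb\}},\qquad i=1,2,\ldots,
\]
with $H_0:\Dm=0$ and the one-sided alternative $H_A:\Dm>0$. Limits are taken as $m\to\infty$, and $\kb\ge1$ may depend on $m$. We assume that there are $\sigma>0$, $\nu>2$, independent Wiener processes $W_{1,m},W_{2,m}$ and estimators $\hat\sigma_m>0$ such that
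\begin{align}
&\sum_{i=1}^m\varepsilon_i-\sigma W_{2,m}(m)=o_P(\sqrt m),\tag{A1}\label{A1}\\
&\sup_{k\ge1}k^{-1/\nu}\Bigl|\sum_{i=m+1}^{m+k}\varepsilon_i-\sigma W_{1,m}(k)\Bigr|=O_P(1),\tag{A2}\label{A2}\\
&\hat\sigma_m\stackrel{P}{\longrightarrow}\sigma,\tag{A3}\label{A3}\\
&\Dm=O(1)\quad\text{and}\quad\sqrt m\,\Dm\to\infty\qquad\text{under }H_A.\tag{A4}\label{A4}
\end{align}
These assumptions are in force throughout. Examples are given in Fremdt (2015).

With $\overline X_n=n^{-1}\sum_{i\le n}X_i$, the three detectors are
\begin{align*}
Q(m,k)&=\sum_{j=m+1}^{m+k}(X_j-\overline X_m),\\
S(m,k)&=\max_{0\le i\le k}\sum_{j=m+i+1}^{m+k}(X_j-\overline X_m)=Q(m,k)-\min_{0\le i\le k}Q(m,i),\\
R(m,k)&=\max_{0\le i\le k}\sum_{j=m+i+1}^{m+k}(X_j-\overline X_{m+i})=Q(m,k)-\min_{0\le i\le k}\frac{m+k}{m+i}\,Q(m,i).
\end{align*}
Here $Q$ is the ordinary CUSUM, $S$ is Page's CUSUM, and $R$ is the one-sided version of the detector of G\"osmann et al.\ (2021).

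Let $\HH$ be the class of continuous functions $h$ on $[0,1]$ such that
\begin{itemize}
\item[(i)] $\inf_{0<u\le1}h(u)/u^\eta>0$ for some $\eta\in[0,1/2)$, and
\item[(ii)] the difference quotients of $h$ are bounded below on compact subsets of $(0,1)$.
\end{itemize}
Condition (ii) holds if $h$ is nondecreasing or continuously differentiable on $(0,1)$. For $J\in\{Q,S,R\}$, $h\in\HH$ and $u_k=k/(m+k)$ put
\[
\tau^J_m(h)=\min\bigl\{k\ge1:\ J(m,k)\ge\hat\sigma_m\sqrt m\,(1+k/m)\,h(u_k)\bigr\}.
\]
The limits of the detectors are expressed through a Wiener process $W$ on $[0,1]$:
\[
Y^Q(u)=W(u),\qquad Y^S(u)=W(u)+(1-u)L(u),\qquad Y^R(u)=W(u)-\min_{v\le u}W(v),
\]
where $L(u)=-\min_{v\le u}W(v)/(1-v)$ and, by continuity, $Y^S(1)=W(1)^+$. Let
\[
T^J_h=\inf\{u\in(0,1]:Y^J(u)\ge h(u)\},\qquad D^J_h(u)=h(u)-Y^J(u),
\]
with $\inf\emptyset=\infty$. We call $P(T^J_h\le1)$ the \emph{level} of the pair $(J,h)$.

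Fix $\alpha\in(0,1)$ and $\g\in[0,1/2)$. Choose $c$ and $c_S$ such that $(Q,cu^\g)$ and $(S,c_Su^\g)$ have level $\alpha$. We write
\[
g(u)=cu^\g,\qquad \tau^Q_m=\tau^Q_m(g),\qquad T^Q=T^Q_g,\qquad D^Q=D^Q_g,
\]
and $\tau^{\rm Page}_m=\tau^S_m(c_Su^\g)$. Thus $\tau^Q_m$ and $\tau^{\rm Page}_m$ are the stopping times of Fremdt (2014). His normalizing sequences are the solution $a=a_m(c_0)>\kb$ of
\begin{equation}\label{am}
\Dm(a-\kb)=\sigma c_0\,m^{1/2-\g}a^\g
\end{equation}
and $b_m(c_0)=\sigma\sqrt a\,\Dm^{-1}(1-\g(1-\kb/a))^{-1}$.

\begin{Th}\label{T1}
We have $c_S>c$. Under $H_A$, if $\kb=o(m)$, then
\[
\frac{\tau^{\rm Page}_m-\kb}{\tau^Q_m-\kb}=\varrho_m+o_P(1),\qquad\text{where}\quad \frac{c_S}{c}\le\varrho_m\le\Bigl(\frac{c_S}{c}\Bigr)^{1/(1-\g)}
\]
and $\varrho_m$ is deterministic. In particular $P(\kb<\tau^Q_m<\tau^{\rm Page}_m)\to1$. Moreover, $(a_m(c_S)-a_m(c))/b_m(c)\to\infty$.
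\end{Th}

The last statement explains the reversal. The gain expressed by Fremdt's limit law is of order $b_m$, and the distance between the two centering sequences is of larger order. The proof uses \eqref{A1} only through $\sum_{i\le m}\varepsilon_i=O_P(\sqrt m)$, so the theorem covers all three cases (I)--(III) of Fremdt (2014).

Gain and loss are of the same order when $\kb$ is proportional to $m$. The following limit relations are of the type found in Fremdt (2015), G\"osmann et al.\ (2021) and Boniece et al.\ (2025). We need them for general boundaries.

\begin{prop}\label{P1}
Let $J\in\{Q,S,R\}$, $h\in\HH$, $\tau=\tau^J_m(h)$ and $T=T^J_h$.
\begin{itemize}
\item[(a)] $T$ has no atoms in $[0,1]$. Under $H_0$, $P(\tau<\infty)\to P(T\le1)$, and $P(\tau\le mu/(1-u))\to P(T\le u)$ for $0<u<1$.
\item[(b)] Under $H_A$, let $\kb/(m+\kb)\to u\in(0,1)$ and $P(T>u)>0$. Then the conditional law of
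\[
\frac{\Dm\sqrt m}{\sigma(m+\kb)}\,(\tau-\kb)\qquad\text{given }\tau\ge\kb
\]
converges weakly to the conditional law of $D^J_h(u)$ given $T>u$.
\end{itemize}
\end{prop}

The normalization in (b) is the same for all procedures. We therefore call $(J,h)$ \emph{uniformly faster} than the ordinary CUSUM if its level is at most $\alpha$ and
\begin{equation}\label{UF}
P\bigl(D^J_h(u)>x\mid T^J_h>u\bigr)\le P\bigl(D^Q(u)>x\mid T^Q>u\bigr)\quad\text{for all }u\in(0,1),\ x\ge0.
\end{equation}
The definition restricts only the total probability of a false alarm. Nevertheless it determines when false alarms occur.

\begin{Th}\label{T2}
If $(J,h)$ is uniformly faster than the ordinary CUSUM, then $P(T^J_h\le u)=P(T^Q\le u)$ for all $u\in[0,1]$.
\end{Th}

\begin{Th}\label{T3}
For every $\g\in[0,1/2)$ there is an $\alpha_0(\g)>0$ such that, for $\alpha\le\alpha_0(\g)$, no $h\in\HH$ makes $(S,h)$ uniformly faster than the ordinary CUSUM. One can take $\alpha_0(0)=2(1-\Phi(\sqrt2))=0.157\ldots$
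\end{Th}

\begin{Th}\label{T4}
For all $\alpha\in(0,1)$ and $\g\in[0,1/2)$ there is exactly one $h_\circ\in\HH$ such that $(R,h_\circ)$ is uniformly faster than the ordinary CUSUM. It has the following properties.
\begin{itemize}
\item[(a)] $h_\circ-g$ is nonnegative and nondecreasing, and $h_\circ(u)-g(u)=O(u^{1-\g})$ as $u\downarrow0$.
\item[(b)] For $u\in(0,1)$ let $\xi^Q_u(p)$ and $\xi^R_u(p)$ be the $p$-quantiles of the two conditional delay laws in \eqref{UF}. Then $\xi^Q_u(p)-\xi^R_u(p)$ is nonnegative and nondecreasing in $p\in(0,1)$, and it tends to infinity as $p\uparrow1$.
\end{itemize}
\end{Th}

By (b), the limiting delay of $(R,h_\circ)$ has a smaller mean and a smaller variance at every change time. The boundary is obtained from a one-dimensional recursion (Lemma \ref{L5}). The last theorem shows that this boundary also removes the defect found in Theorem \ref{T1}.

\begin{Th}\label{T5}
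Under $H_A$ let $\kb=o(m)$ and $\kb/a_m(c)\to d\in[0,1]$. Let $J\in\{S,R\}$ and let $h\in\HH$ satisfy $h(u)=g(u)+o(\sqrt u)$ as $u\downarrow0$, as $h_\circ$ does. Then
\[
\frac{\tau^Q_m-\tau^J_m(h)}{b_m(c)}\stackrel{\mathcal D}{\longrightarrow}\sqrt d\,|N|,
\]
where $N$ is standard normal. In particular $P(\tau^J_m(h)<\tau^Q_m)\to1$ if $d>0$.
\end{Th}

The values $d=0$, $0<d<1$ and $d=1$ correspond to the cases (I), (II) and (III) of Fremdt (2014). So the advantage described there is realized once the boundaries agree near the origin. For $S$ and small $\alpha$, Theorem \ref{T3} says that it must be paid for at some other change time. For $R$ it is free.

The value $\alpha_0(\g)$ that our proof gives for $\g>0$ is too small to be of practical use. We do not know whether Theorem \ref{T3} holds at every level, and we do not treat two-sided detectors.

\section{A small numerical illustration}\label{sec3}

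The simulations in Fremdt (2014) favor Page's procedure except for the earliest changes, which may seem to conflict with Theorem \ref{T1}. The critical values suggest an explanation. If both procedures use their usual boundaries, the limiting delays differ by
\[
D^Q(u)-D^S_{c_Su^\g}(u)=(1-u)L(u)-(c_S-c)u^\g .
\]
For small $u$ the first term is approximately distributed as $\sqrt u\,|N|$. The two terms are thus of equal size near $u_0=(c_S-c)^{2/(1-2\g)}$. This is only a guide to the order of magnitude.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\g$&$c$&$c_S$&range of $\varrho_m$&$u_0$\\
\midrule
0.00&1.645&1.692&1.03&$2\cdot10^{-3}$\\
0.25&1.810&1.899&1.05--1.07&$6\cdot10^{-5}$\\
0.45&2.287&2.459&1.08--1.14&$5\cdot10^{-16}$\\
\bottomrule
\end{tabular}
\caption{Level $\alpha=0.1$. The values $c_S$ are the simulated ones of Fremdt (2015). The values $c$ are recovered, through \eqref{am}, from the centering constants tabulated in Fremdt (2014).}
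\end{table}

The asymptotic loss lies between 3 and 14 percent, but it is confined to a small initial part of the time scale. With $m\le10^4$, the late changes of that study all satisfy $\kb/(m+\kb)>u_0$. They are better described by Proposition \ref{P1} than by the limit $\kb/m\to0$.

\appendix
\section{Proofs of the results of Section \ref{sec2}}

We write $\varphi_s$ for the $N(0,s)$ density, $\varphi=\varphi_1$ and $\Pb=1-\Phi$. We often use the \emph{bridge formula}: a Brownian bridge of duration $s$, whose endpoints lie at distances $y_1,y_2>0$ below a straight line, stays below the line with probability $1-e^{-2y_1y_2/s}$.

We begin with sublinear change times.

\begin{Le}\label{L1}
Under $H_A$ let $\kb=o(m)$, $J\in\{Q,S,R\}$ and $h\in\HH$ with $h(u)/u^\g\to c_0\in(0,\infty)$ as $u\downarrow0$. Then $(\tau^J_m(h)-\kb)/(a_m(c_0)-\kb)\to1$ in probability.
\end{Le}

\pr
Put $a=a_m(c_0)$. From \eqref{am} and \eqref{A4},
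\begin{equation}\label{afacts}
\frac am\to0,\qquad a-\kb\to\infty,\qquad \Dm\sqrt a\ge\frac{\Dm(a-\kb)}{\sqrt a}=\sigma c_0\Bigl(\frac ma\Bigr)^{1/2-\g}\to\infty .
\end{equation}
Let $e(k)=Q(m,k)-\Dm(k-\kb+1)^+$. By \eqref{A1} and \eqref{A2},
\begin{equation}\label{eapp}
\max_{k\le2a}|e(k)-\sigma W_{1,m}(k)|=o_P(\sqrt a),\qquad \max_{1\le k\le2a}\frac{|e(k)|}{k^\g}=O_P(a^{1/2-\g})=o_P(m^{1/2-\g}).
\end{equation}
The drift is nonnegative, so for $k\le 2a$ and large $m$ the minima in $S$ and $R$ lie between $-2\max_{i\le k}|e(i)|$ and $0$. Put $F(k)=(k-\kb)^+k^{-\g}$, so that $F(a)=\sigma c_0m^{1/2-\g}/\Dm$. Uniformly in $k\le2a$, the detector divided by its threshold equals
\[
(1+o_P(1))F(k)/F(a)+o_P(1).
\]
The function $F$ is nondecreasing, and
\begin{equation}\label{Fscale}
\varrho^{1-\g}\le\frac{F(\kb+\varrho t)}{F(\kb+t)}\le\varrho\qquad\text{for }\varrho\ge1,\ t>0 .
\end{equation}
Hence, for fixed $\varrho\in(1,2)$ and with probability tending to one, the ratio stays below $1$ up to time $\kb+(a-\kb)/\varrho$ and exceeds $1$ at time $\lfloor\kb+\varrho(a-\kb)\rfloor$.
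\prend

\prof{Theorem \ref{T1}}
With positive probability $T^Q>1$, $W(1/2)<-4c$ and $W(3/4)>-c$. On this event $Y^S(3/4)\ge W(3/4)-W(1/2)/2>c$. Since also $Y^S\ge W$, the level of $(S,g)$ exceeds $\alpha$, so $c_S>c$.

Put $\varrho_m=(a_m(c_S)-\kb)/(a_m(c)-\kb)$. As $F(a_m(c_S))/F(a_m(c))=c_S/c$, the bounds on $\varrho_m$ follow from \eqref{Fscale}. Lemma \ref{L1} gives the ratio of the delays. The last claim follows from $\varrho_m\ge c_S/c$, \eqref{afacts} and $b_m(c)\le2\sigma\sqrt{a_m(c)}/\Dm$.
\prend

\prof{Theorem \ref{T5}}
Put $a=a_m(c)$ and $\tau^J=\tau^J_m(h)$. By Lemma \ref{L1}, both stopping times are $a(1+o_P(1))$ and exceed $\kb$ with probability tending to one. Let $G(k)=\hat\sigma_m\sqrt m(1+k/m)g(u_k)$. For $k\le 2a$ the threshold belonging to $h$ is $G(k)+o_P(\sqrt a)$. For $k=a(1+o_P(1))$, differentiation and \eqref{am} give
\[
G'(k)=\Dm\bigl(\g(1-\kb/a)+o_P(1)\bigr).
\]
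Further, $\inf_{t\ge0}\{\sigma(W_{1,m}(\kb+t)-W_{1,m}(\kb))+\Dm t\}=O_P(1/\Dm)=o_P(\sqrt a)$. So by \eqref{eapp} the minimum in $J(m,k)$ is $\sigma\min_{t\le\kb}W_{1,m}(t)+o_P(\sqrt a)$, uniformly in $\kb\le k\le2a$. Comparing detector and threshold at each stopping time and one step earlier, we get
\begin{align*}
\Dm(\tau^Q_m-\kb)-G(\tau^Q_m)&=-\sigma W_{1,m}(a)+o_P(\sqrt a),\\
\Dm(\tau^J-\kb)-G(\tau^J)&=-\sigma W_{1,m}(a)+\sigma\min_{t\le\kb}W_{1,m}(t)+o_P(\sqrt a).
\end{align*}
Subtraction and the mean value theorem yield
\[
(\tau^Q_m-\tau^J)/b_m(c)=-a^{-1/2}\min_{t\le\kb}W_{1,m}(t)+o_P(1).
\]
The first term on the right is distributed as $\sqrt{\kb/a}\,|N|$.
\prend

\prof{Proposition \ref{P1}}
(a) The function $Y^J/h$ is continuous on $(0,1]$ and tends to $0$ at the origin. So $T>0$ and $\{T\le u\}=\{M(u)\ge1\}$, where $M(u)=\sup_{0<v\le u}Y^J(v)/h(v)$. Adding $tv$ with $t>0$ to $W(v)$ strictly increases $Y^J(v)$ wherever the latter is positive. Given the bridge $W(v)-vW(1)$, at most one value of $W(1)$ therefore gives $M(u)=1$. Hence
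\begin{equation}\label{noatom}
P(T=u)\le P(M(u)=1)=0,\qquad 0<u\le1 .
\end{equation}

Let $x_m$ be the linear interpolation of $x_m(u_k)=(1-u_k)Q(m,k)/(\sigma\sqrt m)$, $k\ge0$. The normalized detector $(1-u_k)J(m,k)/(\sigma\sqrt m)$ is exactly $Y^J(u_k)$ computed from $x_m$ in place of $W$. The process
\[
W^*_m(u)=(1-u)m^{-1/2}\bigl(W_{1,m}(mt)-tW_{2,m}(m)\bigr),\qquad t=u/(1-u),
\]
is a Wiener process on $[0,1)$. Take $\eta$ from (i) and put $\|x\|=\sup_{0<u<1}|x(u)|/u^\eta$. Under $H_0$,
\[
\sup_{k\ge1}u_k^{-\eta}|x_m(u_k)-W^*_m(u_k)|=O_P(m^{\eta-1/2}+m^{1/\nu-1/2})+o_P(1)
\]
by \eqref{A1} and \eqref{A2}. The grid has mesh at most $1/m$, and $W_m^*$ is H\"older continuous of every order below $1/2$. Thus $\|x_m-W_m^*\|=o_P(1)$. The map $W\mapsto Y^J$ is Lipschitz for this norm. So the maximal ratio of detector and threshold over $u_k\le u$ converges in law to $M(u)$, and \eqref{noatom} proves (a).

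(b) Put $n_m=\sigma(m+\kb)/(\Dm\sqrt m)$. Then $n_m\to\infty$ and $n_m=o(m)$. Fix $K>0$. For $k=\kb+j$ with $0\le j\le Kn_m$, the change adds $j/n_m+o(1)$ to $x_m(u_k)$. This drift is nonnegative and vanishes before $\kb$, so it alters the normalized minima by $o_P(1)$ only. Uniformly in these $j$, the normalized detector minus the normalized threshold is therefore $j/n_m-D^J_h(u)+o_P(1)$, with $D^J_h$ computed from $W_m^*$. By the proof of (a), $\{\tau\ge\kb\}$ differs from the corresponding event $\{T>u\}$ by a set of vanishing probability. Since $K$ is arbitrary, (b) follows.
\prend

The next lemma recovers the false alarm rate from the probability of a very short delay.

\begin{Le}\label{L2}
Let $J\in\{Q,S,R\}$, $h\in\HH$, $T=T^J_h$ and $D=D^J_h$. For $0<v_1<v_2<1$,
\[
\lim_{x\downarrow0}\frac1{x^2}\int_{v_1}^{v_2}P(T>v,\,D(v)<x)\,dv=P(v_1<T\le v_2).
\]
\end{Le}

\pr
Write $Y=Y^J$. Put $\ell=L$ if $J=S$ and $\ell=0$ otherwise. Away from the zeros of $Y$ (everywhere if $J=Q$), $\ell$ is locally constant and $dY=dW-\ell\,dv$. We first show that
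\begin{equation}\label{strip}
\sup_{v_1\le v\le v_2}E\bigl[1+\ell(v);\,T>v,\,D(v)<x\bigr]=O(x^{3/2}).
\end{equation}
Let $s=\sqrt x$. If $J\ne Q$ and $Y$ has a zero in $[v-s,v]$, then $D(v)<x$ forces $W$ to oscillate by at least $h(v)-x$ on this interval. Since $E\ell(v_2)^2<\infty$, this case contributes less than any power of $x$.

Otherwise $\ell(v)=\ell(v-s)$, and on $[v-s,v]$ the process $Y$ agrees with a Wiener process with drift $-\ell(v-s)$ started from $Y(v-s)$. Condition on the past at time $v-s$ and on $\zeta=W(v)-W(v-s)$. By (ii), the resulting bridge must stay below the line $t\mapsto h(v)+K(v-t)$, with $K\ge0$ independent of $v$. Its endpoints are at distances at most $x+|\zeta|+Ks$ and $x$ from the line, and $\zeta$ is confined to an interval of length $x$. The probability given the past is thus at most
\[
x\,\sup_\zeta\ \varphi_s(\zeta)\,\frac{2x(x+|\zeta|+Ks)}{s}=O(x^2/s).
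\]
This proves \eqref{strip}.

By (ii), $h$ has bounded variation on $[v_1,v_2]$. Let $x<\min_{[v_1,v_2]}h$ and apply It\^o's formula to $\phi(D)$, with $\phi(y)=((x-y)^+)^2$, between $v_1\wedge T$ and $v_2\wedge T$. As $\phi'(D)=0$ at the zeros of $Y$,
\begin{align*}
\int_{v_1}^{v_2}P(T>v,D(v)<x)\,dv={}&x^2P(v_1<T\le v_2)+\Bigl[E[\phi(D(v));T>v]\Bigr]_{v=v_1}^{v=v_2}\\
&+2E\int_{v_1}^{v_2}(x-D(v))^+I_{\{T>v\}}\bigl(dh(v)+\ell(v)\,dv\bigr).
\end{align*}
The last two terms are $O(x^{5/2})$ by \eqref{strip}.
\prend

\prof{Theorem \ref{T2}}
Let $T=T^J_h$. The function $v\mapsto P(T>v)$ is continuous and at least $1-\alpha$. So Lemma \ref{L2} gives
\[
\lim_{x\downarrow0}\frac1{x^2}\int_{v_1}^{v_2}P(D^J_h(v)<x\mid T>v)\,dv=\int_{v_1}^{v_2}\frac{P(T\in dv)}{P(T>v)}=\log\frac{P(T>v_1)}{P(T>v_2)},
\]
and likewise for $T^Q$. By \eqref{UF}, the ratio $P(T>v)/P(T^Q>v)$ is nonincreasing on $(0,1)$. It is continuous on $[0,1]$, equals $1$ at $v=0$ and is at least $1$ at $v=1$. Hence it is constant.
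\prend

We need two facts on the ordinary CUSUM. Put $\lambda(u)=cu^{\g-1/2}$ and $C_\g=1/(1/2-\g)$.

\begin{Le}\label{L3}
On $(0,1)$ the law of $T^Q$ has a density $p$ that is bounded away from zero on compact sets and satisfies $p(u)\le\lambda(u)\varphi(\lambda(u))/u$. In particular $p$ is bounded, $p\le c\varphi(c)$ if $c^2\ge1+C_\g$, and
\begin{equation}\label{tail}
\Pb(\lambda(u))\le P(T^Q\le u)\le C_\g\Pb(\lambda(u)).
\end{equation}
\end{Le}

\pr
Since $g\le g(v)$ on $[0,v]$, the bridge formula gives
\[
P(T^Q>v,D^Q(v)<x)\le\int_0^x\varphi_v(g(v)-y)\,\frac{2g(v)y}{v}\,dy .
\]
With Lemma \ref{L2} this yields the upper bound on $p$. Its consequences follow from $1/u=(\lambda(u)/c)^{C_\g}$ and integration. The lower bound in \eqref{tail} is $P(W(u)\ge g(u))$.

Now let $v\in[v_1,v_2]$ and $v_0=v_1/2$. Choose $K$ such that $\{T^Q>v_0,\ 1/K\le D^Q(v_0)\le K\}$ has positive probability. The chord of $g$ over $[v_0,v]$ lies below $g$. Hence $P(T^Q>v,D^Q(v)<x)\ge C\int_0^x(1-e^{-2y/K})\,dy$ for $x\le1$, with $C>0$ independent of $v$. Apply Lemma \ref{L2} again.
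\prend

\begin{Le}\label{L4}
Let $T$ be a stopping time of $W$ with the same law as $T^Q$, and put
\[
w(y,u)=P(T>u,W(u)>y)-P(T^Q>u,W(u)>y).
\]
For $y<c$ let $B(v)=y+\widetilde W(1-v)$, with an independent Wiener process $\widetilde W$. Let $\pi(v,\cdot)$ be the density of $B(v)$ on the event that $B<g$ on $(v,1]$. Then
\[
w(y,1)\ge E\Bigl[\int_{W(T)}^{g(T)}\pi(T,z)\,dz;\ T<1,\ W(T)<g(T)\Bigr].
\]
\end{Le}

\pr
We have $w(y,u)=P(T^Q\le u,W(u)>y)-P(T\le u,W(u)>y)$. The strong Markov property and the equality of the laws give
\begin{equation}\label{pot}
w(y,u)=E\Bigl[\int_{W(T)}^{g(T)}\varphi_{u-T}(y-z)\,dz;\ T<u\Bigr],
\end{equation}
where the integral is oriented. Let $\rho=\sup\{v\le1:B(v)\ge g(v)\}$, with $\sup\emptyset=0$. Decomposing the path of $B$ at $\rho$, we obtain
\[
\varphi_{1-v}(y-z)=\pi(v,z)+E[\varphi_{\rho-v}(g(\rho)-z);\rho>v].
\]
Insert this into \eqref{pot}. All integrals over $z$ are bounded by $1$, so Fubini's theorem applies and
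\[
w(y,1)=E\Bigl[\int_{W(T)}^{g(T)}\pi(T,z)\,dz;\,T<1\Bigr]+E[w(g(\rho),\rho);\rho>0].
\]
Finally, $\pi(v,z)=0$ for $z>g(v)$, and $w(g(v),v)=P(T>v,W(v)>g(v))\ge0$.
\prend

\prof{Theorem \ref{T3}}
Suppose that $(S,h)$ is uniformly faster. Put $T=T^S_h$ and $c'=h(1)>0$. By Theorem \ref{T2}, $T$ has the same law as $T^Q$. Stochastic order is preserved under weak limits, so we may let $u\uparrow1$ in \eqref{UF}. Since $Y^S(1)=W(1)^+$, we get
\begin{equation}\label{end}
P(T>1,\,W(1)<c'-x)\le P(T^Q>1,\,W(1)<c-x),\qquad0\le x<c'.
\end{equation}
On $\{T>1\}$ the variable $W(1)$ has the density
\begin{equation}\label{f}
f(y)=\varphi(y)-E[\varphi_{1-T}(y-W(T));\,T<1].
\end{equation}
It is continuous because $p$ is bounded, and so it vanishes on $[c',\infty)$. The same holds for $T^Q$, with $c$ in place of $c'$.

\medskip
\emph{The case $\g=0$.} Here $g\equiv c$ and $\alpha=2\Pb(c)$, so the assumption is $c\ge\sqrt2$. Put $s=1-T$ and $\xi=W(T)-c'$. Expectations in this part are over $\{T<1\}$. Evaluating the two densities at $c'$ and $c$, respectively, gives
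\begin{equation}\label{id1}
\varphi(c)-\varphi(c')=E[\varphi_s(0)-\varphi_s(\xi)].
\end{equation}
Hence $c'\ge c$. If $c'=c$, then $W(T)=c$ on $\{T<1\}$. This implies $T\ge T^Q$, and so $T=T^Q$ almost surely. Then $(1-T^Q)L(T^Q)=h(T^Q)-c$ is bounded on $\{T^Q\le1/2\}$, which is false. Thus $c'>c$.

For $0<x<c'$ put $\Pi_s(b)=\int_{-x}^x\varphi_s(y-b)\,dy$. Taking complements in \eqref{end} gives
\[
P(T>1,|W(1)-c'|\le x)\ge P(T^Q>1,|W(1)-c|\le x).
\]
By \eqref{f} this reads
\begin{equation}\label{id2}
\Pi_1(c)-\Pi_1(c')\le E[\Pi_s(0)-\Pi_s(\xi)].
\end{equation}
Let $I_s=\int_{-x}^xe^{-y^2/(2s)}dy$. Then $I_s\le I_1$, and
\[
\Pi_s(b)=\varphi_s(b)\int_{-x}^xe^{-y^2/(2s)}\cosh(by/s)\,dy\ge I_s\varphi_s(b),
\]
with equality at $b=0$. Therefore $\Pi_s(0)-\Pi_s(\xi)\le I_1(\varphi_s(0)-\varphi_s(\xi))$. Now \eqref{id1} and \eqref{id2} show that
\[
\Pi_1(c)-I_1\varphi(c)\le\Pi_1(c')-I_1\varphi(c').
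\]
As $x\downarrow0$, $\Pi_1(b)-I_1\varphi(b)=b^2\varphi(b)x^3/3+O(x^5)$. Hence $c^2\varphi(c)\le c'^2\varphi(c')$. This is impossible, because $b^2\varphi(b)$ is strictly decreasing for $b\ge\sqrt2$.

\medskip
\emph{General $\g$.} Let $\alpha\le0.1$ be small, so that $c$ is large by \eqref{tail}. The constants in the terms $O(c)$ below depend only on $\g$. We bound $w(c-x,1)$, for $x=3\alpha$, from above and from below.

First we claim that
\begin{equation}\label{hb}
h\le g+1\qquad\text{and}\qquad c'\le c+x .
\end{equation}
Suppose that $h(u)>g(u)+1$ for some $u\in(0,1)$. Since $Y^S\le Y^R$ and $Y^R(u)$ is distributed as $|W(u)|$,
\[
P(T>u,\,D^S_h(u)>h(u)-1)\ge P(|W(u)|<1)-\alpha>1/2 .
\]
On the other hand $P(D^Q(u)>h(u)-1)<1/2$. This contradicts \eqref{UF}, as $P(T>u)=P(T^Q>u)$. Next, letting the argument in \eqref{end} increase to $c'$ gives $1/2-\alpha\le\Phi(c-c')$, and so $c'-c\le3\alpha$. This proves \eqref{hb}.

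For the upper bound we use $|\varphi_s(y)-\varphi_s(y')|\le s^{-3/4}|y-y'|^{1/2}$, the bound $p\le c\varphi(c)$, and $f(c+x)=0$. By \eqref{f} they give $f\le\sqrt x\,e^{-c^2/2+O(c)}$ on $[c-x,c+x]$. Also $x\le3C_\g e^{-c^2/2}$ by \eqref{tail}. Hence
\begin{equation}\label{up}
w(c-x,1)\le\int_{c-x}^{c+x}f(y)\,dy\le x\exp\bigl(-\tfrac34c^2+O(c)\bigr).
\end{equation}

For the lower bound consider the event
\[
A=\{-31\le W(1/c)\le-30,\ \ W(0.9)\ge g(0.9)+1\}.
\]
By independence of the increments, $P(A)\ge\exp(-\lambda(0.9)^2/2-O(c))$. By \eqref{tail}, $P(T\le0.8)\le C_\g\exp(-\lambda(0.8)^2/2)$, which is $o(P(A))$ as $c\to\infty$. Since $\lambda(0.9)^2\le c^2/0.9$,
\[
P(A\cap\{T>0.8\})\ge\exp\bigl(-\tfrac59c^2-O(c)\bigr).
\]
On this event $T\le0.9$ by \eqref{hb}, and $L(T)\ge30$. Thus $W(T)=h(T)-(1-T)L(T)\le g(T)-2$.

Let $v\in[0.8,0.9]$, $z\in[g(v)-2,g(v)-1]$ and $y=c-x$. Then $|y-z|\le c(1-v)+2$. The bridge formula, applied to the chord of $g$ over $[v,1]$, gives
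\[
\pi(v,z)\ge\varphi_{1-v}(y-z)\bigl(1-e^{-2x/(1-v)}\bigr)\ge x\exp\bigl(-\tfrac1{10}c^2-O(c)\bigr).
\]
Lemma \ref{L4} now yields $w(c-x,1)\ge x\exp(-(\frac59+\frac1{10})c^2-O(c))$. Since $\frac59+\frac1{10}<\frac34$, this contradicts \eqref{up} for large $c$.
\prend

It remains to prove Theorem \ref{T4}. Write $F_U^{-1}$ for the quantile function of $U$. We write $U\preceq V$, the dispersive order, if $F_V^{-1}-F_U^{-1}$ is nondecreasing on $(0,1)$. We use the following result of Lewis and Thompson (1981); see also Shaked and Shanthikumar (2007, Theorem 3.B.8). \emph{If $U\preceq V$, and $\zeta$ is independent of $U$ and $V$ and has a log-concave density, then $U+\zeta\preceq V+\zeta$.}

The next lemma is an exact version of the theorem in discrete time.

\begin{Le}\label{L5}
Let $\zeta_1,\zeta_2,\ldots$ be independent with strictly positive log-concave densities on $\mathbb R$. Put $q_0=r_0=0$, $q_j=q_{j-1}+\zeta_j$ and $r_j=(r_{j-1}+\zeta_j)^+$. Let $g_0\ge0$ and $g_j>0$ for $j\ge1$. Then there are thresholds $h_j$, with $h_0=g_0$, such that
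\[
N^Q=\min\{j\ge1:q_j\ge g_j\}\quad\text{and}\quad N^R=\min\{j\ge1:r_j\ge h_j\}
\]
have the same law and $h_j-g_j$ is nondecreasing. If $\bar q_j$ and $\bar r_j$ have the laws of $q_j$ given $N^Q>j$ and of $r_j$ given $N^R>j$, then
\begin{equation}\label{disc}
\bar r_j\preceq\bar q_j\qquad\text{and}\qquad h_j-\bar r_j\le_{\rm st}g_j-\bar q_j .
\end{equation}
\end{Le}

\pr
The claim is trivial for $j=0$. Assume it for $j-1$. Put $U=\bar r_{j-1}+\zeta_j$ and $V=\bar q_{j-1}+\zeta_j$, with independent summands. Both have positive densities, and $U\preceq V$. Let $\theta=P(V<g_j)$ and define $h_j=F_U^{-1}(\theta)$.

By \eqref{disc} for $j-1$ we have $V+h_{j-1}-g_{j-1}\le_{\rm st}U$. Comparing $\theta$-quantiles gives $h_j-g_j\ge h_{j-1}-g_{j-1}\ge0$. In particular $h_j>0$, so both walks survive step $j$ with conditional probability $\theta$. Moreover, $F^{-1}_{\bar q_j}(p)=F_V^{-1}(\theta p)$ and $F^{-1}_{\bar r_j}(p)=F_U^{-1}(\theta p)^+$. Hence
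\[
F^{-1}_{\bar q_j}(p)-F^{-1}_{\bar r_j}(p)=\bigl(F_V^{-1}-F_U^{-1}\bigr)(\theta p)+\min\{F_U^{-1}(\theta p),0\}.
\]
This is nondecreasing in $p$, and it tends to $g_j-h_j$ as $p\uparrow1$. Both parts of \eqref{disc} follow.
\prend

\prof{Theorem \ref{T4}}
\emph{Construction.} Apply Lemma \ref{L5} for $j\le n$, with $q_j=W(j/n)$ and $g_j=g(j/n)$. Put $\delta_n(u)=h_{\lfloor nu\rfloor}-g_{\lfloor nu\rfloor}$. These functions are nonnegative and nondecreasing. Since $P(N^Q>n)\ge1-\alpha$, \eqref{disc} gives
\[
h_j-g_j\le E\bar r_j-E\bar q_j\le2/(1-\alpha).
\]
By Helly's theorem, a subsequence of $\delta_n$ converges on $(0,1)$ to a bounded nondecreasing function $\delta$. Also, by \eqref{noatom},
\begin{equation}\label{conv}
P(N^R\le nu)=P(N^Q\le nu)\to P(T^Q\le u).
\end{equation}

Suppose that $\delta$ has a jump of size $3\kappa>0$ at $u\in(0,1)$, and let $s$ be small. For large $n$ in the subsequence, the thresholds at times in $(u+s/2,u+s]$ exceed the threshold at time $\lfloor n(u-s)\rfloor/n$ by at least $\kappa$. So $N^R/n\in(u+s/2,u+s]$ requires $W$ to oscillate by at least $\kappa$ on $[u-2s,u+s]$. By \eqref{conv}, $P(u+s/2<T^Q\le u+s)=o(s)$. This contradicts Lemma \ref{L3}.

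Thus $\delta$ is continuous, and the convergence is locally uniform on $(0,1)$. Extend $\delta$ continuously to $[0,1]$ and put $h_\circ=g+\delta\in\HH$ and $T=T^R_{h_\circ}$.

\emph{The ordering.} The walk $r_{\lfloor nv\rfloor}$ converges uniformly to $Y^R(v)$. Near the origin, $r_j/h_j\le Y^R(j/n)/g(j/n)$ is uniformly small. With \eqref{noatom} it follows that $I_{\{N^R>nu\}}\to I_{\{T>u\}}$ almost surely for each $u\in(0,1)$. So $T$ has the law of $T^Q$, and $(R,h_\circ)$ has level $\alpha$. For $j=\lfloor nu\rfloor$, the laws of $h_j-\bar r_j$ and $g_j-\bar q_j$ converge weakly to the two conditional laws in \eqref{UF}.

Both orders are preserved under weak limits. The dispersive order is also preserved under shifts and under a change of sign of both variables. Hence \eqref{disc} gives \eqref{UF} and the monotonicity in (b). The difference of the quantiles tends to infinity because $D^R_{h_\circ}(u)\le h_\circ(u)$, while the conditional law of $D^Q(u)$ has unbounded support.

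\emph{Behavior at the origin.} Choose $K$ with $e^{K/C_\g}>C_\g+1$. For small $u$ put $\lambda=\lambda(u)$ and $u'=u(1+K/\lambda^2)$. As $u\downarrow0$, $\Pb(\lambda(u'))/\Pb(\lambda)\to e^{K/C_\g}$. By \eqref{tail}, the monotonicity of $h_\circ$ and L\'evy's theorem that $Y^R$ is distributed as $|W|$,
\[
\Pb(\lambda)\le P(u<T\le u')\le P\Bigl(\max_{v\le u'}|W(v)|\ge h_\circ(u)\Bigr)\le4\,\Pb\bigl(h_\circ(u)/\sqrt{u'}\bigr).
\]
Therefore $h_\circ(u)\le\sqrt{u'}(\lambda+O(1/\lambda))=g(u)+O(\sqrt u/\lambda)$. Since $\sqrt u/\lambda=u^{1-\g}/c$, this completes (a).

\emph{Uniqueness.} By Theorem \ref{T2} it suffices to show that $h_1,h_2\in\HH$ coincide if the first-passage times $T_1,T_2$ of $|W|$ over them both have the law of $T^Q$. This is known (Klump and Kolb, 2023), and it also follows by the argument of Lemma \ref{L4}. For $y>0$ put
\begin{align*}
w(y,u)&=P(T_2>u,|W(u)|>y)-P(T_1>u,|W(u)|>y)\\
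&=E\Bigl[\int_{h_2(T_1)}^{h_1(T_1)}\bigl(\varphi_{u-T_1}(y-z)-\varphi_{u-T_1}(y+z)\bigr)dz;\ T_1<u\Bigr].
\end{align*}
Clearly $w(y,u)\ge0$ for $y\ge h_1(u)$. For $y<h_1(u)$, note that the integrand is the transition density of a Wiener process killed at $0$. Run this process backwards from $y$ at time $u$, and decompose its path when it first meets $h_1$. As in Lemma \ref{L4}, $w(y,u)$ is then a sum of two nonnegative terms.

By symmetry $w\equiv0$. Finally, $P(T_i>u,|W(u)|>y)$ is positive exactly for $y<h_i(u)$. Hence $h_1=h_2$.
\prend

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anatolyev, S. and Kosenok, G. (2018). Sequential testing with uniformly distributed size. \emph{J. Time Ser. Econom.} 10.
\item Anulova, S.\,V. (1980). On Markov stopping times with a given distribution for a Wiener process. \emph{Theory Probab. Appl.} 25.
\item Aue, A., Dienes, C., Fremdt, S. and Steinebach, J. (2015). Reaction times of monitoring schemes for ARMA time series. \emph{Bernoulli} 21.
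\item Aue, A. and Horv\'ath, L. (2004). Delay time in sequential detection of change. \emph{Statist. Probab. Lett.} 67.
\item Boniece, B.\,C., Horv\'ath, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate $U$-statistics. arXiv:2510.22368.
\item Chu, C.-S.\,J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. \emph{Econometrica} 64.
\item Ekstr\"om, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. \emph{Ann. Appl. Probab.} 26.
\item Fremdt, S. (2014). Asymptotic distribution of the delay time in Page's sequential procedure. \emph{J. Statist. Plann. Inference} 145. arXiv:1308.1241.
\item Fremdt, S. (2015). Page's sequential procedure for change-point detection in time series regression. \emph{Statistics} 49. arXiv:1308.1237.
\item G\"osmann, J., Kley, T. and Dette, H. (2021). A new approach for open-end sequential change point monitoring. \emph{J. Time Series Anal.} 42.
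\item Horv\'ath, L., Hu\v skov\'a, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. \emph{J. Statist. Plann. Inference} 126.
\item Kirch, C. and Stoehr, C. (2022). Asymptotic delay times of sequential tests based on $U$-statistics for early and late change points. \emph{J. Statist. Plann. Inference} 221.
\item Klump, A. and Kolb, M. (2023). Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. \emph{Theory Probab. Appl.} 67.
\item Lewis, T. and Thompson, J.\,W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.} 18.
\item Margavio, T.\,M., Conerly, M.\,D., Woodall, W.\,H. and Drake, L.\,G. (1995). Alarm rates for quality control charts. \emph{Statist. Probab. Lett.} 24.
\item Moustakides, G.\,V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.} 14.
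\item Page, E.\,S. (1954). Continuous inspection schemes. \emph{Biometrika} 41.
\item Shaked, M. and Shanthikumar, J.\,G. (2007). \emph{Stochastic Orders}. Springer, New York.
\end{list}}

\end{document}
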